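# Optimal Worst-Case Memory Scaling of Autoregressive Neural Quantum States in a Fixed Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case exponent with which the error of an autoregressive neural quantum state decreases as its memory grows, in a fixed computational basis and in every dimension $d\ge2$. With a virtual bond of $M$ bits, cluster mean-field theory reaches an energy error $O(M^{-1/d})$ per site for every bounded finite-range Hamiltonian. We construct a single gapped, commuting Hamiltonian for which every such network has error $\Omega(M^{-1/d}/\log^3M)$ on large lattices, for every fixed qubit ordering and arbitrary phases. The Hamiltonian is not translation invariant, and its unique ground state is prepared in constant depth. The same exponent governs the worst-case cross-entropy loss for area-law states. Mutual information cannot detect the energy obstruction: for the same Hamiltonian, states with at most $M$ bits of mutual information at every cut of an ordering reach error $O(M^{-1/(d-1)})$. We also obtain power-law lower bounds for finite-precision lattice recurrent networks and for masked convolutional networks.

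---

*Introduction.* Autoregressive neural quantum states (ARNN-NQS) generate spins one at a time and can be sampled without Markov chains [1,2]. The improvement of neural quantum states with scale is now studied numerically [3]. For a gapped system with short-range correlations, one might expect the error to fall very quickly as memory is added. We ask what rate can be guaranteed.

Lu, Bharadwaj, Rathore, and Luo [4] measured this memory by the *virtual bond* (VB), the variable through which the generated spins influence the remaining ones. Their VB scaling law says that an exact finite-precision representation needs at least as many bits as the mutual information of the Born distribution across a cut. An approximate version appears in Ref. [5]. Qian and Wang [6] strengthened the law using the statistical complexity [7] and a phase term. They showed tightness for two stabilizer families, and gave a state whose memory cost far exceeds its entanglement at a prescribed cut. In the other direction, rapid decay of conditional mutual information yields small representations [8]. For the Ising chain, the error from truncating the context is found to decay approximately exponentially in the gapped phases and algebraically at criticality [9]. These results leave open the best error per site at a given memory, especially when the ordering can be optimized.

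In this work, we show that the worst-case exponent in a fixed basis is exactly $1/d$ for $d\ge2$. This is the exponent of a product of independently solved clusters. It cannot be improved even for a gapped Hamiltonian in the trivial phase, whatever fixed ordering is used. For that Hamiltonian, energy accuracy $\varepsilon$ costs $\varepsilon^{-d}$ bits up to logarithms, whereas mutual information can certify at most $O(\varepsilon^{-(d-1)})$ bits.

The construction uses measurement-based wires [10] to hide linear algebra in a shallow circuit, as Bravyi, Gosset, and König did [11]. The quadratic memory cost of linear equations is known from parity learning and streaming [12–14], and our moment estimate is modeled on Refs. [12,13]. A quadratic quantum–classical memory separation for sequence translation is given in Ref. [15]. Here the individual matrix entries may arrive in any fixed order, many matrices must be treated at once, and the bound must survive excitations.

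*Autoregressive neural quantum states.* Consider the lattice $[L]^d$ with a constant number $q$ of qubits per site. A normalized trial state $\phi$ has Born distribution $Q(s)=|\phi(s)|^2$ in the computational basis. Logarithms are binary.

**Definition 1 ($M$-bit virtual bond).** The state $\phi$ belongs to $\mathcal V_M$ if, for some fixed ordering of the qubits and every cut $i$,

$$
Q(s)=Q(s_{\le i})\,Q(s_{>i}\mid z_i),\tag{1}
$$

where $z_i$ is a function of $s_{\le i}$ taking at most $2^M$ values.

This is the finite-precision virtual bond of Ref. [4]. A recurrent network (RNN) of width $n_d$ and precision $b$ has $M=bn_d$. Any model whose conditionals see only the last $M$ spins also lies in $\mathcal V_M$. The phases of $\phi$ and the complexity of the cells are unrestricted, so $M$ measures memory rather than parameter count.

For a Hamiltonian $H$ with ground energy $E_0$, and a pure target state with Born distribution $P$, define

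$$
\varepsilon(M)=\inf_{\phi\in\mathcal V_M}\frac{\langle\phi|H|\phi\rangle-E_0}{L^d},\qquad
\delta(M)=\inf_{\phi\in\mathcal V_M}\frac{D(P\|Q)}{L^d}.
$$

These are the best energy error and the best excess cross-entropy per site. We call $H$ *local* if its terms have bounded range and norm, with boundedly many per site. A state obeys the *area law* if every box with sides at most $r$ has entanglement entropy $O(r^{d-1})$. Constants $c,C>0$ depend only on $d$, $q$, and these bounds.

*Accuracy scaling law.* Our main result determines the worst-case exponent of both errors.

**Theorem 1 (Optimal VB exponent).** *Let $d\ge2$ and $M\ge2$.*

*(a) Every local Hamiltonian has $\varepsilon(M)\le CM^{-1/d}$. Every area-law state has $\delta(M)\le CM^{-1/d}$.*

*(b) There are local commuting-projector Hamiltonians $H^\star_L$ with $q=4d-3$, independent of $M$, with gap $1$ and a unique ground state prepared by a constant-depth local circuit. For $H_L^\star$ and this ground state, whenever $L\ge CM^{1/d}\log^2M$,*

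$$
\varepsilon(M)\ge\frac{c}{M^{1/d}\log^3M},\qquad
\delta(M)\ge\frac{c}{M^{1/d}\log^2M}.\tag{2}
$$

*(c) If the Hamiltonian in (b) may depend on $M$, then for $L\ge CM^{1/d}$ the bounds improve to $\varepsilon(M)\ge cM^{-1/d}/\log M$ and $\delta(M)\ge cM^{-1/d}$.*

Part (a) is the standard cluster construction. The lower bounds come from cubes that are hard to represent until the memory is comparable to their volume. The Hamiltonian $H^\star_L$ contains such cubes at all large dyadic scales. Proofs are in Appendices D and E.

The cube state $\psi_\ell$, which we call a *crossbar state*, lives on $[\ell]^d$. Each site has one control qubit. Cluster-state wires run along the rows and columns of coordinate planes, and a CCZ gate couples two crossing wires to the control at their intersection. In each plane, the measurement outcomes describe an overdetermined binary linear system that is always solvable. Appendix A defines $\psi_\ell$ and its parent Hamiltonian $H_\ell$.

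We say that a nonnegative function $Q$ *splits through $M$ bits* across a bipartition $A|B$ if

$$
Q(s_A,s_B)=g(s_A)\,h_{z(s_A)}(s_B),\tag{3}
$$

where $g,h\ge0$ and $z$ takes at most $2^M$ values. Equation (1) has this form, and the form is preserved when some bits are fixed.

**Theorem 2 (Overlap bound for crossbar states).** *For each $d\ge2$ there are $c_0>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ be even, let $P=|\psi_\ell|^2$, and let $A|B$ be any bipartition of the qubits with half of the controls on each side. If $Q$ has total mass at most one and splits through $M\le c_0\ell^d$ bits across $A|B$, then*

$$
\Big(\sum_s\sqrt{P(s)Q(s)}\Big)^2\le2^{-c_0\ell^{d-1}}.\tag{4}
$$

Every such bipartition divides $\Omega(\ell^{d-2})$ parallel planes into comparable parts. Keeping the system of one plane solvable costs order $\ell^2$ bits, and failing to do so costs a factor $2^{-\Omega(\ell)}$ in overlap. Appendices B and C prove this for all these planes together.

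*Quantum tomography.* Every ordering has a cut that halves the controls. Theorem 2 therefore shows that representing $\psi_\ell$ at any fixed positive fidelity takes $\Omega(\ell^d)$ bits, although its Born distribution has mutual information $O(\ell^{d-1})$ across every bipartition (Appendix A).

The exponent in Eq. (4) is what gives a scaling law. It forces a cross-entropy loss proportional to the surface of each cube that exceeds the memory. By Theorem 1(a,c), the worst-case loss over area-law targets on large lattices is $\Theta(M^{-1/d})$ per site, with no logarithmic gap.

*Ground-state learning.* All eigenstates in the natural eigenbasis of $H_\ell$ differ from $\psi_\ell$ by Pauli operators, so Eq. (4) applies to each of them. Counting the low-lying ones shows that a network with too little memory creates $\Omega(\ell^{d-1}/\log\ell)$ excitations per cube. A constraint on mutual information alone does not force this energy density.

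**Theorem 3 (Limit of the mutual-information law).** *For $d\ge2$ and $M\ge2$, there is a state whose energy error per site for $H^\star_L$ is at most $CM^{-1/(d-1)}$, and whose entanglement entropy and amplitude mutual information are at most $M$ at every cut of a suitable ordering.*

In two dimensions, $M$ bits of mutual information thus permit error $O(1/M)$, while $M$ bits of memory permit only $M^{-1/2}$ up to logarithms.

The lower bound also covers the continuous bonds of Ref. [4], and two architectures suggested there for further study. A *sweep* is an ordering of sites that completes one coordinate hyperplane before starting the next, such as a raster or snake ordering. In a *lattice RNN*, the spins at a site are drawn using the hidden states of its earlier nearest neighbors. The site's own hidden state is then computed from those states and its spins.

**Corollary 4 (Architectures).** *Let $d\ge2$. For $H^\star_L$ in the computational basis, with arbitrary phases, the following hold once $L$ is large enough in terms of the stated parameters.*

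*(i) Suppose that at every cut $z_i\in\mathbb R^\gamma$, $\|z_i\|_2\le\mathcal R$, and the suffix distribution is $L_{\rm Lip}$-Lipschitz in $\ell_1$ norm on this ball. Then the energy bound in Eq. (2) holds with $M=2+\gamma\log(1+32\mathcal RL_{\rm Lip})$.*

*(ii) A lattice RNN in a sweep, with $M_s\ge2$ hidden bits per site, has energy error at least $c/(M_s\log^3M_s)$ per site.*

*(iii) A model in a sweep whose conditionals see only spins within distance $R\ge2$, such as a PixelCNN of any width, has energy error at least $c/(R\log^3R)$ per site.*

Part (ii) includes finite-precision 2D RNNs [2] and tensor-RNNs [16]. The same ground state is exactly a projected entangled-pair state of constant bond dimension. The proof is in Appendix F.

*Conclusion.* In a fixed basis and for $d\ge2$, the accuracy that can be guaranteed with an $M$-bit virtual bond has exponent $1/d$. A gap, an area law, and a free choice of ordering do not improve it.

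The result is asymptotic, and our constants are far from optimal. It does not cover sample-dependent orderings or constrain a Transformer that retains its entire cache. The basis matters, since undoing the single-qubit rotations in our circuit makes the Born distribution uniform. It remains open whether the exponent $1/d$ persists after optimizing over product bases, or for a single translation-invariant Hamiltonian.

**References**

[1] O. Sharir, Y. Levine, N. Wies, G. Carleo, and A. Shashua, Phys. Rev. Lett. **124**, 020503 (2020).

[2] M. Hibat-Allah, M. Ganahl, L. E. Hayward, R. G. Melko, and J. Carrasquilla, Phys. Rev. Research **2**, 023358 (2020).

[3] R. Rende, A. Sinibaldi, L. L. Viteritti, R. Wiersema, A. Georges, and G. Carleo, arXiv:2606.02794.

[4] Y. Lu, S. Bharadwaj, D. Rathore, and D. Luo, *Information-theoretic scaling laws of neural quantum states*, arXiv:2603.23468.

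[5] Z. Wang, M. Yang, B. Jin, and D. Luo, arXiv:2612.02250.

[6] D. Qian and J. Wang, *Memory requirements and learning horizons in autoregressive neural quantum states*, arXiv:2612.36616.

[7] C. R. Shalizi and J. P. Crutchfield, J. Stat. Phys. **104**, 817 (2001).

[8] T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, arXiv:2410.23152.

[9] S. Zhang and Y.-Z. You, arXiv:2610.38028.

[10] R. Raussendorf and H. J. Briegel, Phys. Rev. Lett. **86**, 5188 (2001).

[11] S. Bravyi, D. Gosset, and R. König, Science **362**, 308 (2018).

[12] R. Raz, *Fast learning requires good memory*, FOCS 2016.

[13] S. Garg, R. Raz, and A. Tal, *Extractor-based time-space lower bounds for learning*, STOC 2018.

[14] Y. Dagan, G. Kur, and O. Shamir, arXiv:1902.03498.

[15] E. R. Anschuetz, H.-Y. Hu, J.-L. Huang, and X. Gao, PRX Quantum **4**, 020338 (2023).

[16] D. Wu, R. Rossi, F. Vicentini, and G. Carleo, Phys. Rev. Research **5**, L032001 (2023).

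[17] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981); J. M. Steele, Ann. Statist. **14**, 753 (1986).

---

# Supplementary Material

## A. The crossbar state and its amplitudes

Linear algebra on bit strings is over $\mathbb F_2$, and $U$ denotes the uniform distribution. Set

$$
\lambda=160d^2,\quad \rho=\Big\lfloor\frac{\ell}{64d}\Big\rfloor,\quad k=\Big\lfloor\frac{\rho}{3\lambda}\Big\rfloor,\quad m=\ell-k-1,\quad T=\ell^{d-2},\quad K=kT.
$$

Take $\ell_0$ large enough that $k\ge\lambda$ for all $\ell\ge\ell_0$. Then $k=\Theta(\ell)$ and $K=\Theta(\ell^{d-1})$.

### 1. Circuit and Hamiltonian

Place a control qubit at each site of $[\ell]^d$. For $\mu=2,\dots,d$, the $T$ planes parallel to axes $1$ and $\mu$ form a *family*. Planes in one family are disjoint, and all families use the same controls.

Label the sites of a plane $t$ by $(i,j)\in[\ell]^2$ and its controls by $a_{ij}$. Only the columns $j\le m$ are used. At these sites, give the plane its own *wire qubits* $x_{ij}$ and $y_{ij}$, together with $u_{ij}$ for $j<m$ and $v_{ij}$ for $i<\ell$. Define

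$$
f_t=\sum_{i\le\ell,\,j\le m}a_{ij}x_{ij}y_{ij}
+\sum_{i\le\ell,\,j<m}u_{ij}(x_{ij}+x_{i,j+1})
+\sum_{i<\ell,\,j\le m}v_{ij}(y_{ij}+y_{i+1,j}).
$$

Add idle qubits so that each site has $q=4d-3$ qubits, and write $n=q\ell^d$. Let $\mathcal U$ apply the diagonal phase $(-1)^{\sum_tf_t}$ and then a Hadamard gate to every wire qubit. Put

$$
|\psi_\ell\rangle=\mathcal U|+\rangle^{\otimes n},\qquad
H_\ell=\sum_{p=1}^n\mathcal U\,\frac{1-\sigma^x_p}{2}\,\mathcal U^\dagger.\tag{A1}
$$

Each monomial of $f_t$ is a local CZ or CCZ gate, and each qubit meets boundedly many gates. Thus $\mathcal U$ has constant depth. The Hamiltonian is a local sum of commuting projectors, with unique ground state $\psi_\ell$, ground energy $0$, and gap $1$.

### 2. Amplitudes

Write $\bar x,\bar y,\bar u,\bar v$ for the measured wire bits of a plane, and let $\tau_{ij}=\sum_{i'<i}\bar v_{i'j}$. Associate with the plane the following $\ell$ linear forms on $\mathbb F_2^{m+1}=\mathbb F_2^{\ell-k}$:

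$$
e_i(\eta,\eta_0)=\sum_{j\le m}a_{ij}(\eta_j+\eta_0\tau_{ij})+\eta_0\sum_{j\le m}\bar x_{ij}.\tag{A2}
$$

Under $U$, conditioned on $\tau$, these forms are independent and uniform. Indeed, the coefficient of $\eta_j$ is $a_{ij}$, and the coefficient of $\eta_0$ contains the independent bit $\sum_j\bar x_{ij}$. Call the plane *singular* if its forms have a common nonzero root.

**Lemma 1 (Support and density).** *Every plane is singular on the support of $P=|\psi_\ell|^2$. Every set $\mathcal A$ of configurations satisfies*

$$
P(\mathcal A)\le2^{4dK}U(\mathcal A)+d\,2^{T-K}.\tag{A3}
$$

*Proof.* A plane has $4\ell m-\ell-m$ wire qubits. Hence $\psi_\ell(s)=2^{-n/2}\prod_t\Phi_t$, where

$$
\Phi_t=2^{-(4\ell m-\ell-m)/2}\sum_{x,y,u,v}(-1)^{f_t+\bar x\cdot x+\bar y\cdot y+\bar u\cdot u+\bar v\cdot v}.
$$

Summing over $u,v$ gives a factor $2^{2\ell m-\ell-m}$ and imposes

$$
x_{ij}=\xi_i+\sum_{j'<j}\bar u_{ij'},\qquad y_{ij}=\eta_j+\tau_{ij},
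$$

with $\xi\in\mathbb F_2^\ell$ and $\eta\in\mathbb F_2^m$ free. The coefficient of $\xi_i$ in the remaining exponent is $e_i(\eta,1)$. The sum over $\xi$ is therefore $\pm2^\ell$ if all $e_i(\eta,1)$ vanish, and zero otherwise. It follows that

$$
|\Phi_t|\le2^{(k+1)/2}\,\#\{\eta:e_i(\eta,1)=0\text{ for all }i\}\le2^{(k+1)/2+\kappa_t},\tag{A4}
$$

where $\kappa_t$ is the nullity of the $\ell\times m$ matrix $(a_{ij})$. The first inequality proves the claim about the support.

The circuit commutes with $\sigma^z$ on every control, so the controls are uniform under $P$. Thus $\mathbb E_P2^{\kappa_t}=1+(2^m-1)2^{-\ell}\le2$. Within a family the $\kappa_t$ are independent, and Markov's inequality gives $P(\sum_t\kappa_t>K)\le2^{T-K}$. If this event occurs in no family, Eq. (A4) gives

$$
P(s)/U(s)\le2^{(d-1)[(k+1)T+2K]}\le2^{4dK}.
$$

This proves Eq. (A3). ∎

Jensen's inequality gives $\mathbb E_P\kappa_t\le1$. By Eq. (A4), every bipartition therefore has

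$$
I_P(A\!:\!B)\le n-H(P)=D(P\|U)\le(d-1)(k+3)T=O(\ell^{d-1}).
$$

## B. Intersections of random kernels

The next lemma says that a nearly uniform distribution of suffixes is compatible with very few prefixes. The exponent $k^2N$ is the source of the memory bound.

**Lemma 2.** *Let $W_1,\dots,W_N$ be binary vector spaces of dimension $2\rho-k$. Suppose a uniform bit string $X$ determines independent uniform linear maps $X_t:W_t\to\mathbb F_2^\rho$, and a uniform string $Y$ likewise determines maps $Y_t$. Put*

$$
S_X=\{Y:\ker X_t\cap\ker Y_t\ne\{0\}\text{ for all }t\}.
$$

*If a measure $\nu$ has mass at most one and $\nu(Y)\le2^{\lambda kN/8}U(Y)$ for all $Y$, then*

$$
\Pr_X\big[\nu(S_X)>2^{-kN/2}\big]\le2^{-k^2N/4}.
$$

*Proof.* For a tuple $\mathbf y=(y_1,\dots,y_N)$ of nonzero vectors $y_t\in W_t$, let $w(\mathbf y)=\nu\{Y:Y_ty_t=0\text{ for all }t\}$. Then

$$
\nu(S_X)\le G(X):=\sum_{\mathbf y}w(\mathbf y)\,\mathbf 1[X_ty_t=0\text{ for all }t].
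$$

We first show that any subspaces $V_t\subseteq W_t$ of dimension less than $k$ satisfy

$$
\sum_{\mathbf y}w(\mathbf y)\,2^{-\rho\,\#\{t:\,y_t\notin V_t\}}\le2^{-3kN/4}.\tag{B1}
$$

Exchanging the sums bounds the left side by $2^{-kN}\sum_Y\nu(Y)\prod_tZ_t$, where

$$
Z_t=2^{k-\rho}|\ker Y_t|+2^k\big(|\ker Y_t\cap V_t|-1\big).
$$

We estimate the $\lambda$th moments of the two terms under $U$.

The first term equals $2^\Delta$, with $\Delta=\rho-\operatorname{rank}Y_t$. A union bound over independent $j$-tuples in the left kernel gives $\Pr[\Delta\ge j]\le2^{\rho j}2^{-(2\rho-k)j}=2^{-(\rho-k)j}$. Since $\rho-k\ge\lambda+1$, we get $\mathbb E2^{\lambda\Delta}\le2$.

The second term is at most $2^{2k}$, and it is nonzero with probability at most $2^{k-\rho}$. Since $\rho\ge3\lambda k$, its $\lambda$th moment is at most one.

Minkowski's inequality now gives $(\mathbb E_UZ_t^\lambda)^{1/\lambda}\le3$. By Hölder's inequality, the bound on $\nu$, and independence under $U$,

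$$
\sum_Y\nu(Y)\prod_tZ_t\le\Big(\sum_Y\nu(Y)\prod_tZ_t^\lambda\Big)^{1/\lambda}\le2^{kN/8}3^N\le2^{kN/4}.
$$

This proves Eq. (B1).

A uniform $X_t$ annihilates a given $j$-dimensional subspace with probability $2^{-\rho j}$. Therefore

$$
\mathbb E\,G^k=\sum_{\mathbf y^1,\dots,\mathbf y^k}\ \prod_{h=1}^kw(\mathbf y^h)\,
2^{-\rho\,\#\{t:\,y_t^h\notin\operatorname{span}(y_t^1,\dots,y_t^{h-1})\}}.
$$

Apply Eq. (B1) to the sum over $\mathbf y^k$, then to the sum over $\mathbf y^{k-1}$, and so on. This gives $\mathbb E\,G^k\le2^{-3k^2N/4}$. Markov's inequality at level $2^{-k^2N/2}$ completes the proof. ∎

## C. Proof of Theorem 2

### 1. Every cut divides many planes

Call a plane *balanced* if it has $2\rho$ distinct rows $i$, each with a set $J_i\subseteq[m]$ of size $3\rho$, with the following property. For $\rho$ of these rows the controls $a_{ij}$, $j\in J_i$, all lie in $A$. For the other $\rho$ rows they all lie in $B$.

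**Lemma 3.** *Some family has at least $T/(2d)$ balanced planes.*

*Proof.* The indicator on $[\ell]^d$ of the controls in $A$ has variance $1/4$. The Efron–Stein inequality [17] bounds the variance of a function of independent coordinates by the sum of its expected one-coordinate conditional variances. Along some axis, the mean variance on a line is therefore at least $1/(4d)$.

Choose a family parallel to this axis, and let $\theta_t$ be the fraction of controls of plane $t$ that lie in $A$. By the law of total variance, the average of $\theta_t(1-\theta_t)$ is at least $1/(4d)$. Each term is at most $1/4$, so at least $T/(2d)$ planes have $\theta_t(1-\theta_t)\ge1/(8d)$.

In such a plane each side owns at least $\ell^2/(8d)$ controls. Each side thus has at least $\ell/(16d)\ge4\rho$ rows in which it owns at least $\ell/(16d)\ge4\rho$ controls. Only $k+1\le\rho$ columns are unused, so the required rows and sets exist. ∎

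Fix this family, and fix the selected rows and sets $J_i$ in its balanced planes. Write a configuration as $(\omega,X,Y)$. Here $X$ lists the selected controls in $A$, $Y$ lists those in $B$, and $\omega$ lists all other bits.

### 2. Reduction to independent linear maps

In a balanced plane $t$, let $W_t$ be the common kernel of the $\ell-2\rho$ forms from unselected rows. For a selected row $i$, define

$$
\pi_i(\eta,\eta_0)=(\eta_j+\eta_0\tau_{ij})_{j\in J_i}.
$$

Both $W_t$ and $\pi_i$ are determined by $\omega$. Call the plane *regular* if $\dim W_t=2\rho-k$ and every $\pi_i$ is injective on $W_t$.

Under $U$, conditioned on $\tau$, the unselected forms are linearly dependent with probability at most $2^{-(2\rho-k)}$. The kernel of $\pi_i$ has $2^{\ell-k-3\rho}$ elements, and each nonzero one lies in $W_t$ with probability $2^{-(\ell-2\rho)}$. Hence

$$
U(t\text{ is not regular})\le2^{-(2\rho-k)}+2\rho\,2^{-\rho-k}\le2^{-\rho}.\tag{C1}
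$$

The last step uses $k\ge640$ and $k+1\le\rho<3k(k+1)$. These events are independent across the planes of the family.

Now fix $\omega$ and a regular plane. By Eq. (A2), a selected form equals $(a_{ij})_{j\in J_i}\cdot\pi_i$ plus a form determined by $\omega$. Since $\pi_i$ is injective on $W_t$, uniform selected controls make $e_i|_{W_t}$ a uniform linear form. Different rows and planes use different controls.

The selected rows of $A$ and $B$ therefore define independent uniform maps $X_t,Y_t:W_t\to\mathbb F_2^\rho$. The plane is singular exactly when $\ker X_t\cap\ker Y_t\ne\{0\}$.

### 3. A set that separates $P$ from $Q$

Assume $M\le kK/(32d)$, and put $N=\lceil T/(4d)\rceil$. Normalizing the second factor in Eq. (3) gives

$$
Q(\omega,X,Y)=Q(\omega,X)\,h_{\omega,z(\omega,X)}(Y),
$$

where, for each $\omega$, the $h_{\omega,z}$ are at most $2^M$ probability distributions. We define three exceptional sets, each of uniform measure at most $2^{-5dK}$.

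*Too few regular planes.* Let $\mathcal A_1$ be the event that fewer than $N$ balanced planes are regular. On this event more than $T/(4d)$ of them are irregular. By Eq. (C1) and $\rho\ge480d^2k$,

$$
U(\mathcal A_1)\le2^{T-\rho T/(4d)}\le2^{-5dK}.
$$

For every other $\omega$, fix $N$ regular planes, and let $S_{\omega,X}$ be the corresponding set in Lemma 2.

*Heavy suffixes.* Let $\mathcal A_2$ be the event $h_{\omega,z(\omega,X)}(Y)>2^{5dK}U(Y)$. Each $h_{\omega,z}$ is normalized, so $U(\mathcal A_2)\le2^{-5dK}$. Let $\nu_{\omega,z}$ be $h_{\omega,z}$ with all values above this threshold replaced by zero.

*Compatible prefixes.* Let $\mathcal A_3$ be the event that $\mathcal A_1$ fails and $\nu_{\omega,z}(S_{\omega,X})>2^{-kN/2}$ for some $z$. Since $5dK\le\lambda kN/8$, Lemma 2 applies to each $\nu_{\omega,z}$. A union bound over $z$, together with $k\ge160d^2$, gives

$$
U(\mathcal A_3)\le2^{M-k^2N/4}\le2^{-kK/(32d)}\le2^{-5dK}.
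$$

Let $\mathcal T$ be the support of $P$ with these three sets removed. Lemma 1 gives

$$
P(\mathcal T^c)\le3\cdot2^{-dK}+d\,2^{T-K}\le2^{-K/(8d)}.
$$

On $\mathcal T$ all planes are singular, so $Y\in S_{\omega,X}$. With $z=z(\omega,X)$, we also have $h_{\omega,z}(Y)=\nu_{\omega,z}(Y)$ and $\nu_{\omega,z}(S_{\omega,X})\le2^{-kN/2}$ there. Summing over $Y$, and then over $(\omega,X)$, yields

$$
Q(\mathcal T)\le2^{-kN/2}\le2^{-K/(8d)}.
$$

Apply Cauchy–Schwarz on $\mathcal T$ and on its complement:

$$
\Big(\sum_s\sqrt{P(s)Q(s)}\Big)^2\le\Big(\sqrt{Q(\mathcal T)}+\sqrt{P(\mathcal T^c)}\Big)^2\le4\cdot2^{-K/(8d)}\le2^{-K/(16d)}.
$$

Since $kK=\Theta(\ell^d)$ and $K=\Theta(\ell^{d-1})$, Theorem 2 follows. ∎

## D. Proof of the lower bounds in Theorem 1

Enlarge $\ell_0$ so that $c_0\ell_0^{d-1}\ge8$.

### 1. Energy of one cube

Consider a crossbar cube of even side $\ell\ge\ell_0$ inside a larger system. Write $s'$ for the bits outside it. Let $\Pi$ project onto the eigenvalues of $H_\ell$ that are at most

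$$
E_\ell=\frac{c_0\ell^{d-1}}{2\log(q\ell^d+1)}.
$$

**Lemma 4.** *Let $\phi$ be a state of the whole system. Suppose that, for every $s'$, the function $|\phi(\cdot,s')|^2$ splits through $c_0\ell^d$ bits across a bipartition of the cube that halves its controls. Then $\|\Pi\phi\|\le1/4$, and hence $\langle\phi|H_\ell|\phi\rangle\ge\frac{15}{16}E_\ell$.*

*Proof.* Write $\phi=\sum_{s'}\phi_{s'}\otimes|s'\rangle$. As $F$ ranges over subsets of the qubits of the cube, the vectors

$$
\psi_F=\mathcal U\prod_{p\in F}\sigma^z_p\,|+\rangle^{\otimes n}
$$

form an orthonormal eigenbasis of $H_\ell$, with energies $|F|$. Each $\sigma^z_p$ commutes with the diagonal part of $\mathcal U$, and a Hadamard gate turns it into $\sigma^x_p$. Thus $\psi_F=\sigma_F\psi_\ell$ for a Pauli string $\sigma_F$.

A Pauli string changes a Born distribution only by flipping fixed bits, which preserves Eq. (3). Theorem 2 gives

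$$
|\langle\psi_F|\phi_{s'}\rangle|^2=|\langle\psi_\ell|\sigma_F\phi_{s'}\rangle|^2\le2^{-c_0\ell^{d-1}}\|\phi_{s'}\|^2.
$$

At most $(n+1)^{E_\ell}=2^{c_0\ell^{d-1}/2}$ sets have $|F|\le E_\ell$. Summing over these sets and over $s'$ gives $\|\Pi\phi\|^2\le2^{-c_0\ell^{d-1}/2}\le1/16$. ∎

If $\phi\in\mathcal V_M$ with $M\le c_0\ell^d$, the hypothesis holds at the cut where half of this cube's controls have been generated. Different cubes may use different cuts, so their qubits can be interleaved arbitrarily.

### 2. Cross-entropy of many cubes

**Lemma 5.** *Suppose $P=\prod_\Gamma P_\Gamma$ is a product over disjoint blocks, $J$ of which are crossbar cubes of even side $\ell\ge\ell_0$. If $\phi\in\mathcal V_M$ and $M\le c_0\ell^d$, then $D(P\|Q)\ge Jc_0\ell^{d-1}$.*

*Proof.* We may assume $Q>0$ on the support of $P$. For a block $\Gamma$ and outside bits $s'$, define

$$
Q_\Gamma(s_\Gamma;s')=\prod_{i\in\Gamma}Q(s_i\mid s_{<i})
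$$

when $Q(s)>0$, and set it to zero otherwise. Summing over the bits of $\Gamma$ from last to first shows that its mass is at most one.

At a cut $i$, the condition $Q(s)>0$ is equivalent to $Q(s_{\le i})>0$ together with $Q(s_{>i}\mid z_i)>0$. When it holds, every later conditional is determined by $z_i$ and the suffix. Thus $Q_\Gamma(\cdot\,;s')$ splits through $M$ bits at every cut.

Because $P$ is a product and $Q=\prod_\Gamma Q_\Gamma$,

$$
D(P\|Q)=\sum_\Gamma\mathbb E_{s'\sim P}\,D\big(P_\Gamma\,\|\,Q_\Gamma(\cdot\,;s')\big).
$$

Jensen's inequality gives $D(P_\Gamma\|Q_\Gamma)\ge-2\log\sum\sqrt{P_\Gamma Q_\Gamma}\ge0$. For each of the $J$ cubes, Theorem 2 bounds this below by $c_0\ell^{d-1}$. ∎

### 3. One Hamiltonian for all scales

Divide the first coordinate axis into consecutive intervals, in rounds $r=1,2,\dots$. Round $r$ contributes $\lfloor2^{r-j}/j^2\rfloor$ intervals of length $2^j$ for each $j=1,\dots,r$. Tile the slab over each interval of length $2^j$ by cubes of side $2^j$, starting from the coordinate boundaries.

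Define $H_L^\star$ by placing $H_{2^j}$ on every such cube that lies in $[L]^d$ and has $2^j\ge\ell_0$. Place $(1-\sigma^x)/2$ on each remaining qubit. This Hamiltonian has the form (A1) for a constant-depth local circuit, so it has the structural properties stated in Theorem 1(b).

We claim that if $\ell=2^j\ge\ell_0$ and $L\ge8j^22^j$, then

$$
\#\{\text{cubes of side }\ell\}\ge\frac{L^d}{2^{d+3}\,\ell^d\log^2\ell}.\tag{D1}
$$

Round $r$ has length less than $2^{r+1}$, so the first $r$ rounds have total length less than $2^{r+2}$. Choose $r$ with $2^{r+2}\le L<2^{r+3}$. Then round $r$ lies in $[L]$, and $2^{r-j}/j^2\ge1$. Its intervals of length $2^j$ cover a length of at least $2^r/(2j^2)\ge L/(16j^2)$. Complete cubes cover at least half of each remaining axis. This proves Eq. (D1).

Given $M\ge2$, let $\ell$ be the least power of two with $\ell\ge\ell_0$ and $c_0\ell^d\ge M$. Then $\ell\le CM^{1/d}$ and $\log\ell\le C\log M$. All terms of $H_L^\star$ are nonnegative, so Eq. (D1) and Lemmas 4 and 5 give

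$$
\varepsilon(M)\ge\frac{c}{\ell\log^3\ell},\qquad\delta(M)\ge\frac{c}{\ell\log^2\ell}.\tag{D2}
$$

This proves part (b). For part (c), use only cubes of this one size. When $L\ge\ell$ they cover at least a fraction $2^{-d}$ of the lattice, which removes a factor $\log^2\ell$ from both bounds. ∎

## E. Upper bounds

When $M$ is bounded by a constant, the product state $|+\rangle^{\otimes qL^d}$ proves all claims in this appendix. We therefore assume that $M$ is large.

### 1. Proof of Theorem 1(a)

Set $r=\lfloor(M/q)^{1/d}\rfloor$. If $r\ge L$, the bond can store the entire prefix. Otherwise cut the lattice by a grid of spacing $r$, and order the qubits box by box. Every product of box states lies in $\mathcal V_M$, because the bond need only store the spins of the current box.

Write $H=H_{\rm in}+V$, where $V$ contains the terms that meet more than one box. Then $\|V\|\le CL^d/r$. A product ground state of $H_{\rm in}$ has energy at most $E_0+2\|V\|$, so $\varepsilon(M)\le C/r$.

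For the cross-entropy, let $Q$ be the product of the box marginals of $P$. By the Holevo bound, the measured mutual information across a bipartition of a pure state is at most its entanglement entropy $S$. Hence

$$
D(P\|Q)=\sum_\Gamma I_P(\Gamma:\text{earlier boxes})\le\sum_\Gamma S(\Gamma)\le CL^d/r.
$$

This proves $\delta(M)\le C/r$. ∎

### 2. Proof of Theorem 3

Cut the lattice into columns of length $L$ by a grid of spacing $r$ in the other $d-1$ directions. Delete from the preparation circuit every gate that meets two columns. Terms of $H^\star_L$ beyond a constant distance from the walls still annihilate the resulting state. Its energy is therefore at most $CL^d/r$.

Order the qubits column by column, and slice by slice within each column. Every cut is crossed by $O(r^{d-1})$ of the remaining gates, and each has operator Schmidt rank at most two. The entanglement entropy, and hence the amplitude mutual information, is $O(r^{d-1})$ at every cut. Taking $r=\lfloor cM^{1/(d-1)}\rfloor$ proves the theorem. ∎

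## F. Proof of Corollary 4

*(i) Lipschitz bonds.* Choose $\ell$ from $M$ as in Appendix D. Fix one cube of that size and the cut that halves its controls. The ball of radius $\mathcal R$ in $\mathbb R^\gamma$ has a net of radius $1/(16L_{\rm Lip})$ with at most $(1+32\mathcal RL_{\rm Lip})^\gamma$ points.

Round the bond to this net at this cut only. The resulting distribution $Q'$ splits through $M$ bits and satisfies $\|Q-Q'\|_1\le1/16$. Give $\phi'$ the modulus $\sqrt{Q'}$ and the phases of $\phi$. Then $\|\phi-\phi'\|^2\le\|Q-Q'\|_1\le1/16$.

Lemma 4 applies to $\phi'$, so $\|\Pi\phi\|\le1/2$ and $\langle\phi|H_\ell|\phi\rangle\ge\frac34E_\ell$. This holds for each cube separately. Summing with Eq. (D1) proves the claim.

*(ii) Lattice RNNs.* In a cube of side $\ell$, let $A$ consist of the first $\ell/2$ layers visited by the sweep, and let $B$ be the rest. Fix the outside spins $s'$. Let $z$ list the hidden states at those sites of $A$ that have a neighbor outside $A$. It contains at most $2d\ell^{d-1}M_s$ bits.

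All of $B$ comes after $A$, so $z$ and the conditionals in $A$ depend only on $s_A$ and $s'$. By induction along the sweep, every hidden state and conditional outside $A$ is a function of $z$, $s_B$, and $s'$. Thus $Q(\cdot,s')$ splits through $2d\ell^{d-1}M_s$ bits.

Lemma 4 applies to the least dyadic $\ell\ge\max(\ell_0,2dM_s/c_0)$. Equation (D1) then gives energy at least $c/(M_s\log^3M_s)$ per site.

*(iii) Finite receptive field.* Use the same bipartition, and let $z$ list the spins of $A$ within distance $R$ of its complement. It contains $O(R\ell^{d-1})$ bits. Every conditional outside $A$ depends on $s_A$ only through $z$. Lemma 4 therefore applies for a dyadic $\ell=O(R)$, and Eq. (D1) gives energy at least $c/(R\log^3R)$ per site. ∎
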